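# Sharp adaptive estimation of the diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion is observed at the times $i/n$, $0\le i\le n$. We determine, up to a factor $1+o(1)$, the minimax $L_\gamma$ risk for estimating $\sigma^2$ over a Besov ball, conditionally on a lower bound for the local time $L$. The result covers the dense case $1\le\gamma<p(2s+1)$ for every smoothness $s>1/p$ other than $1/2$. The risk is that of a Gaussian problem with noise variance $\kappa\sigma^4/(nL)$, where $\kappa=2$ for $s>1/2$ and $\kappa=1$ for $s<1/2$. A single estimator attains it without knowing the ball or the drift.

*Keywords:* Exact minimax constant; Adaptive estimation; Diffusion processes; Local time; Empirical Bayes; Besov spaces

## 1. Introduction and main results

### 1.1. Objectives

Hoffmann (1999a) showed that wavelet thresholding estimates the diffusion coefficient at nearly the minimax rate over Besov balls. His upper bound requires $s>1+1/p$, and his lower bound requires $s>2+1/p$. In the dense case the two bounds generally differ by a power of $\log n$, and adaptation costs a further power. His estimator also discards part of the data. In the second remark after his Theorem 2, he raises the question of the optimal minimax constant.

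We answer this question in the dense case, for every $L_\gamma$ loss and every $s>1/p$ with $s\ne1/2$, and we show that adaptation costs nothing, even in the constant. The answer changes at $s=1/2$, where the optimal resolution $n^{-1/(2s+1)}$ equals the size of one increment. Above this value, squared increments are efficient. Below it, the information is carried by the positions of the observations, and there is twice as much of it.

Rates in this model go back to Florens-Zmirou (1993), Hoffmann (1999b) and Jacod (2000). Later work includes Chorowski (2018), who treats $H^1$ coefficients, and Ella-Mintsa (2023). For long time horizons, see Comte et al. (2007) and Gloter and Yoshida (2026). These papers concern rates. Exact constants are known for parametric diffusion coefficients (Dohnal, 1987), for an ergodic drift (Dalalyan, 2005), and for testing a time-dependent volatility (Brutsche and Riepl, 2026). We know of none for the present problem.

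Several ideas are borrowed. For Gaussian noise and quadratic loss, exact constants are due to Pinsker (1980) and, over Besov balls, to Donoho and Johnstone (1998), whose minimax Bayes description we follow. Zhang (2005) attained these constants adaptively by the empirical Bayes method of Robbins (1951). Thresholds that grow with the level come from Delyon and Juditsky (1996) and Juditsky (1997), and we select levels as in Lepski (1991). Keeping a fixed number of visits to each bin is Hoffmann's device. Discrete local times are studied by Jacod (1998) and Lejay and Pigato (2018). Gobet et al. (2004) use the relation between $\sigma^2$ and the distribution of the positions.

### 1.2. Assumptions and construction of an estimator

(1) Let
$$X_t=x_0+\int_0^t b(r,X_r)\,dr+\int_0^t\sigma(X_r)\,dW_r .$$
Write $a=\sigma^2$, $\mu=1/a$, $x_i=X_{i/n}$ and $Z_i=\sqrt n(x_i-x_{i-1})$. Positive constants $m_0,\dots,m_3$ with $m_1<m_2$ are given, as is an exponent $\beta\in(0,1]$, which may be arbitrarily small.

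**Assumption A.** The drift $b$ is continuous, with $b^2(t,x)\le m_0(1+x^2)$.

**Assumption B.** $a\in\mathscr U=\{g:\ m_1\le g\le m_2,\ |g(x)-g(y)|\le m_3|x-y|^\beta\}$.

The equation has a weak solution with a unique law $P_a$. The drift is fixed, and our estimators do not use it. Let $L$ be the occupation density of $X$ on $[0,1]$, and let $\Lambda=aL$ be the semimartingale local time. Fix $\gamma\in[1,\infty)$, a compact interval $D$, its closed $\delta$-neighbourhood $D_\delta$, and $0<v<1/|D_\delta|$. Set
$$\mathscr A=\{\min_{D_\delta}L\ge v\},\qquad \mathscr R(\tilde a,\Sigma)=\sup_{a\in\Sigma}E_a\big[\|\tilde a-a\|_\gamma^\gamma\,\big|\,\mathscr A\big],$$
where $\|\cdot\|_\gamma$ is the norm of $L_\gamma(D)$.

Let $(\varphi,\psi)$ generate an orthonormal basis of compactly supported $C^N$ wavelets, $N\ge2$. Let $d_{j\cdot}(a)$ be the vector of the coefficients $\int a\psi_{jk}$ for which $\operatorname{supp}\psi_{jk}$ meets $D_\delta$. Define
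$$|a|=\big\|\big(2^{j(s+1/2-1/p)}\|d_{j\cdot}(a)\|_{\ell_p}\big)_{j\ge0}\big\|_{\ell_q},\qquad \Sigma=\{a\in\mathscr U:|a|\le R\}.$$
Throughout, $p,q\in[1,\infty]$, $R>0$ and $\beta+1/p<s<N$. Hoffmann's setting corresponds to $\beta=1$. As in his proof, smoothness is used on $D_\delta$.

(2) The discrete Tanaka formula suggests estimating $\Lambda$ by
$$\hat\Lambda_k(x)=\sum_{i\le k}\lambda_i(x),\qquad \lambda_i(x)=|x_i-x|-|x_{i-1}-x|-\operatorname{sgn}(x_{i-1}-x)(x_i-x_{i-1}).$$
We keep an observation as long as the estimated local time at its position is below a level $\ell$, and estimate $\int g\mu$ by
$$\hat\mu_\ell(g)=\frac1{n\ell}\sum_{i=1}^n g(x_i)\,1\{\hat\Lambda_{i-1}(x_i)<\ell\}.\tag{1}$$
Put
$$\ell_0=\frac{m_1v}2,\qquad \eta=\frac\beta{4N+2},\qquad r_j=\Big(\frac{2^j}n\Big)^{1/2},\qquad \mathscr J=\{J\in\mathbb N:n^{2\eta}\le2^J\le n^{1-2\eta}\}.$$
Fix $j_0\ge0$ such that the supports at level $j_0$ have length at most $\delta/4$.

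For $J\in\mathscr J$, let $\bar\mu_J$ be the following wavelet series. It starts at level $j_0$ and uses the basis functions that meet $D$ and have $2^j\le n/\log n$. Its coefficients are given by $\hat\mu_{\ell_0}$, and the details at level $j$ are soft-thresholded at $t_{j-J}/\sqrt n$, where
$$t_l=\min\big((l_+)^2,\ C_1\sqrt{\log n}\big).$$
Project the values of $\bar\mu_J$ onto $[1/(2m_2),2/m_1]$, and call the reciprocal $\bar a_J$. The constant $C_1$, and $C_2$ below, are sufficiently large and do not depend on $(s,p,q,R,b)$.

### 1.3. Main results

Let $\alpha=s/(2s+1)$, $j^*=\lfloor(\log_2n)/(2s+1)\rfloor$ and
$$v_n=\begin{cases}n^{-\alpha},&\gamma<p(2s+1)\quad\text{(dense case)},\\ (\log n/n)^{\alpha}(\log n)^{(1/2-p/(q\gamma))_+},&\gamma=p(2s+1),\\ (\log n/n)^{(s-1/p+1/\gamma)/(2s+1-2/p)},&\gamma>p(2s+1).\end{cases}$$

**Theorem 1.** *Under Assumptions A and B, $\mathscr R(\bar a_{j^*},\Sigma)=O(v_n^\gamma)$.*

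To describe the constant we need a Gaussian Bayes problem. A *pattern* consists of a length $K>0$ and a finite set $\Gamma\subset\mathbb Z^2$ such that $2^jK\in\mathbb N$ and $\operatorname{supp}\psi_{jk}\subset[0,K]$ for $(j,k)\in\Gamma$. For $\theta\in\mathbb R^\Gamma$ put $f_\theta=\sum\theta_{jk}\psi_{jk}$, and write $\|g\|_K^\gamma=K^{-1}\int_0^K|g|^\gamma$. For a finitely supported law $\pi$ on $\mathbb R^\Gamma$, let
$$B(\pi,\tau)=\inf_{\mathsf g}E\|\mathsf g(\theta+\sqrt\tau\,\xi)-f_\theta\|_K^\gamma .$$
Here $\theta\sim\pi$, $\xi$ is an independent standard Gaussian vector, and the rule $\mathsf g$ takes values in $L_\gamma[0,K]$.

A *profile* is a pattern together with a step function $x\mapsto\pi_x$ on $D$ whose values are such laws. Its cost is
$$|\pi|=\Big\|\Big(2^{j(s+1/2-1/p)}\Big[\frac1K\int_D\int\sum_k|\theta_{jk}|^p\,\pi_x(d\theta)\,dx\Big]^{1/p}\Big)_j\Big\|_{\ell_q},$$
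with an essential supremum if $p=\infty$. Define
$$\mathscr G(t)=\sup\Big\{E_a\Big[\int_DB\Big(\pi_x,\frac{t\,a(x)^2}{L(x)}\Big)dx\,\Big|\,\mathscr A\Big]:\ a\in\mathscr U,\ \big\|(|a|,|\pi|)\big\|_{\ell_q}\le R\Big\}.\tag{2}$$
In the dense case $\mathscr G(t)=t^{\alpha\gamma}\Phi(\log_2t)$, where $\Phi$ is positive and continuous with period $2s+1$ (Lemma 6). Finally, let
$$\kappa_s=2\ \text{ if }s>1/2,\qquad \kappa_s=1\ \text{ if }s<1/2 .$$

**Theorem 2.** *Under Assumptions A and B, if $\gamma<p(2s+1)$ and $s\neq1/2$, then*
$$\inf_{\tilde a}\mathscr R(\tilde a,\Sigma)\ge(1-o(1))\,\mathscr G(\kappa_s/n),$$
*where $\tilde a$ ranges over all estimators based on $x_0,\dots,x_n$.*

**Remark.** (1) The change at $s=1/2$ affects the leading term. Over one period of $\log_2t$, the geometric mean of $\mathscr G(2t)/\mathscr G(t)$ is $2^{\alpha\gamma}$.

(2) For $\gamma=p=q=2$,
$$\mathscr G(t)=\sup\sum_j2^j\int_DE_a\Big[\frac{u_j\,t\,a^2}{u_jL+ta^2}\,\Big|\,\mathscr A\Big]dx ,$$
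over $a\in\mathscr U$ and finite families of step functions $u_j\ge0$ with $|a|^2+\sum_j2^{j(2s+1)}\int_Du_j\le R^2$. Linear rules give one inequality, and discretized Gaussian priors give the other. This is Pinsker's problem with a prior that must be chosen before the local time is drawn.

### 1.4. Adaptive estimation

Let $\bar J$ be the smallest $J\in\mathscr J$ such that $\|\bar a_J-\bar a_{J'}\|_\gamma\le C_2r_{J'}$ for all larger $J'\in\mathscr J$. This choice gives the rate. To reach the constant, we re-estimate the levels close to $J$.

Given a pattern and a level $J$, a *block* is an interval $I=2^{-J}K[l,l+1]$, $l\in\mathbb Z$. For $g$ defined on $[0,K]$, let $g^I(x)=g(2^Jx-lK)1_I(x)$. Then $\Psi_I=(2^{J/2}\psi^I_{jk})_{(j,k)\in\Gamma}$ is a vector of basis wavelets. We also divide $D$ into $\lceil n^\eta\rceil$ equal *cells* $Q$, and $\mathbb R$ into *bins* of length $n^{-1/2}$.

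Fix an integer $S\ge2$. Put $T=S^2$, $K=2^{T^2}$ and $\rho=8^T$, and let $\Gamma$ contain all $(j,k)$ with $|j|\le T$ and $\operatorname{supp}\psi_{jk}\subset[0,K]$. Let
$$\mathscr J_S=\{J\in\mathscr J:|J/\log_2n-1/2|\ge1/S\}.$$
For $J\in\mathscr J_S$ we use only the blocks contained in a cell.

*Step 1: efficient statistics.* Let $\hat\Lambda_Q$ be the mean of $\hat\Lambda_n$ over $Q$, and set
$$\hat a_Q=\frac{n|Q|\hat\Lambda_Q}{\#\{i:x_i\in Q\}},\qquad \ell_Q=\frac{\lfloor\hat\Lambda_Q\log n\rfloor-1}{\log n},\qquad M_Q=\lfloor\sqrt n\,\ell_Q/\hat a_Q\rfloor .$$
On each bin, let $\tilde a_M$ be $M^{-1}$ times the sum of $Z_i^2$ over the first $M$ indices $i$ with $x_{i-1}$ in that bin. For $I\subset Q$ put
$$\begin{aligned}Y_I&=\sqrt n\textstyle\int\tilde a_{M_Q}\Psi_I,&\hat\tau_Q&=2\hat a_Q^3/\ell_Q&&\text{if }2^J<\sqrt n,\\ Y_I&=-\sqrt n\,\hat a_Q^2\,\hat\mu_{\ell_Q}(\Psi_I),&\hat\tau_Q&=\hat a_Q^3/\ell_Q&&\text{if }2^J>\sqrt n.\end{aligned}$$
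Cells on which $M_Q$ is undefined or not positive are skipped.

*Step 2: empirical Bayes.* We measure distances between laws in the bounded Lipschitz metric. In each cell, choose a finitely supported law $\hat G$ that minimizes, within $1/n$, the distance from $\hat G*\mathcal N(0,\hat\tau_Q\mathrm{Id})$ to the empirical law of the $Y_I$. Choose a rule $\hat{\mathsf g}$ that is Bayes, within $1/n$, for the prior $\hat G$, the noise variance $\hat\tau_Q+1/S$ and the loss
$$\mathscr L_\rho(\theta,g)=(\|g-f_\theta\|_K\wedge2\rho)^\gamma .$$
Both choices can be made from fixed countable families, hence measurably.

Let $\bar\theta_I=\sqrt n\int\bar a_J\Psi_I$. Take $\hat{\mathsf g}(Y_I+\xi/\sqrt S)$, and replace it by $f_{\bar\theta_I}$ if their $\|\cdot\|_K$ distance exceeds $\rho$. Let $g_I$ be the expectation of the result over $\xi$, and set
$$\hat a_J=\bar a_J+r_J\sum_I(g_I-f_{\bar\theta_I})^I .$$

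*Step 3: choice of the level.* In each residue class of $\mathscr J_S$ modulo $S$, select the smallest $J$ such that $\|\hat a_J-\hat a_{J'}\|_\gamma\le2^{-S}r_{J'}$ for all larger $J'$ in the class. Average the $S$ selected estimators and project the values onto $[m_1,m_2]$. Call the result $\hat a^{(S)}$.

**Theorem 3.** *Suppose that Assumptions A and B hold.*

(a) *For every $(s,p,q,R)$, $\mathscr R(\bar a_{\bar J},\Sigma)=O(v_n^\gamma)$.*

(b) *There is a sequence $S_n\to\infty$, independent of $(s,p,q,R,b)$, such that whenever $\gamma<p(2s+1)$ and $s\ne1/2$,*
$$\mathscr R(\hat a^{(S_n)},\Sigma)\ \sim\ \inf_{\tilde a}\mathscr R(\tilde a,\Sigma)\ \sim\ \mathscr G(\kappa_s/n).$$

For $s=1/2$ and for $\gamma\ge p(2s+1)$ we prove only the upper bound (a). The sequence $S_n$ comes from a diagonal argument, and we make no claim about small samples.

## 2. Proofs

Let $\tilde P_a$ be the law with $b=0$, and let $\mathscr D_a=dP_a/d\tilde P_a$ on $[0,1]$. We write $E_i$ for conditional expectation under $\tilde P_a$ given the path up to time $i/n$. Under $\tilde P_a$, the oscillation of $\sqrt nX$ over a sampling interval is conditionally sub-Gaussian.

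An event holds *with overwhelming probability* (w.o.p.) if its complement has $\tilde P_a$-probability $O(n^{-A})$ for every $A$, uniformly in $a\in\mathscr U$ and in all indices. We write $U_n\prec u_n$ if $|U_n|\le n^\epsilon u_n$ w.o.p. for every $\epsilon>0$. The letters $c,C$ denote positive constants.

We use two inequalities for martingale differences $\zeta_i$. The first is Rosenthal's inequality (Hall and Heyde, 1980) combined with stopping. The second is Bernstein's inequality (de la Peña, 1999).

**(R)** If $\sum_iE_{i-1}|\zeta_i|^r\prec u_n^r$ for every $r\ge2$, then $\max_k|\sum_{i\le k}\zeta_i|\prec u_n$.

**(B)** If $E_{i-1}|\zeta_i|^r\le r!\,d^{r-2}\mathsf v_i$ for all integers $r\ge2$, with $\mathsf v_i$ predictable, then
$$P\Big(\max_k\Big|\sum_{i\le k}\zeta_i\Big|\ge y,\ \sum_i\mathsf v_i\le V\Big)\le2e^{-cy^2/(V+dy)}.$$

### 2.1. Proof of Theorem 1

#### 2.1.1. Preliminary lemmas

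The first two lemmas are proved in the Appendix.

**Lemma 1.** *We have $\inf_{\mathscr U}P_a(\mathscr A)>0$, and $\tilde E_a\mathscr D_a^u\le C$ for some $u>1$ and $C$ that do not depend on $(a,b)$. If $a_n\to a$ locally uniformly in $\mathscr U$, the laws $\tilde P_{a_n}$ and $\tilde P_a$ can be coupled so that $X$ and $L|_{D_\delta}$ converge uniformly almost surely and $\mathscr D_{a_n}1_{\mathscr A}$ converges in $L_1$.*

By Hölder's inequality, an event that holds w.o.p. therefore also does so under $P_a$.

Let $h_t(y,x)\mu(x)$ be the transition density under $\tilde P_a$. Put $w_n(x)=\sqrt n\,e^{-c_0\sqrt n|x|}$, with $c_0>0$ small.

**Lemma 2.** *We have $h_t\le Ct^{-1/2}$. There is a function $U$, depending on $n$ and $a$, such that*
$$h_{1/n}(y,x)+n\int_0^{1/n}h_t(y,x)\,dt+n|U(y,x)|\le Cw_n(y-x),\tag{3}$$
$$n^{-1}h_{1/n}(x_{i-1},x)=E_{i-1}\lambda_i(x)+U(x_{i-1},x)-E_{i-1}U(x_i,x).\tag{4}$$

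Let $\Lambda_t$ denote the semimartingale local time up to time $t$.

**Lemma 3.** (a) $\sup_xn^{-1}\sum_iw_n(x_{i-1}-x)\prec1$.

(b) *W.o.p., for all $k\le n$ and all $x\in D_\delta$ outside a set of measure $n^{-10}$,*
$$|\hat\Lambda_k(x)-\Lambda_{k/n}(x)|+\Big|\frac1n\sum_{i\le k}h_{1/n}(x_{i-1},x)-\hat\Lambda_k(x)\Big|\le n^{-c},$$
$$\frac1n\sum_{i\le k}w_n(x_{i-1}-x)\le C\hat\Lambda_k(x)+n^{-c}.$$

(c) *W.o.p., every bin in $D_\delta$ contains $\sqrt n(L(x)+O(n^{-c}))$ observations, where $x$ is any point of the bin.*

*Proof.* By Barlow and Yor (1982), the variables $\sup_x\Lambda(x)$ and $\sup_{t\le1,\,x\ne y}|\Lambda_t(x)-\Lambda_t(y)|/|x-y|^{1/3}$ have bounded moments of all orders. The oscillations of $X$ over sampling intervals are $\prec n^{-1/2}$. By the occupation formula, the largest number of observations in an interval of length $n^{-1/2}$ is therefore $\prec\sqrt n$. This gives (a).

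Fix $x$, and let $F_i$ be any one of
$$\lambda_i(x),\qquad \Lambda_{i/n}(x)-\Lambda_{(i-1)/n}(x),\qquad U(x_i,x),\qquad \int_{(i-1)/n}^{i/n}w_n(X_t-x)\,d\langle X\rangle_t .$$
Tanaka's formula, (3) and the sub-Gaussian bound give $E_{i-1}|F_i|^r\le C_rn^{-(r+1)/2}w_n(x_{i-1}-x)$. By (a) and (R), the compensated partial sums of $F_i$ are $\prec n^{-1/4}$.

The first two choices of $F_i$ have the same conditional mean. Together with (4), this proves the first inequality of (b) at $x$. The last choice has conditional mean at least $cw_n(x_{i-1}-x)/n$, and its partial sums are $w_n*\Lambda_{k/n}(x)\le C\Lambda_{k/n}(x)+n^{-c}$. This proves the second inequality at $x$. Fubini's theorem and Markov's inequality give (b).

The number of observations in a bin differs from its compensator by $\prec n^{1/4}$, by (R). Evaluating the compensator with (b) gives (c). ∎

Let $I$ be an interval of length comparable to $2^{-j}$. We say that a martingale $z=\sum_{i\le n}\zeta_i$ is *localized on $I$* if
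$$E_{i-1}|\zeta_i|^r\le C_r\,r_j^r\,(w_n*1_I)(x_{i-1})\quad\text{for all }r\ge2.\tag{5}$$
Lemma 3(a) then gives $\sum_iE_{i-1}|\zeta_i|^r\prec r_j^{r-2}$. The next lemma shows that a large family of such martingales has a nearly Gaussian empirical law.

**Lemma 4.** *Let $n^\eta\le2^j\le n^{1-\eta}$. Consider $\nu\ge n^{\eta/2}(1+2^j/\sqrt n)$ intervals $I\subset D_\delta$ of length comparable to $2^{-j}$ with bounded overlap, and martingales $z_I$ localized on them. Fix $C_0$.*

(a) *Suppose that the $z_I$ are real, with predictable variances $V_I$. For $u\in\mathbb C$ and deterministic $|c_I|\le1$, on the event $\{\max V_I\le C_0\}$,*
$$\nu^{-1}\sum_Ic_I\big(e^{uz_I-u^2V_I/2}-1\big)\prec n^{-\eta/4}.$$

(b) *Suppose that the $z_I$ are vectors of fixed dimension. Let $\theta_I$ be deterministic vectors of fixed dimension whose empirical law $G$ satisfies $\int|\theta|\,dG\le C_0$. For every $\epsilon>0$ there is $\epsilon'>0$ for which the following holds w.o.p. If all predictable covariance matrices are within $\epsilon'$ of $\tau\,\mathrm{Id}$ for some $\tau\in[0,C_0]$, then the empirical law of $(\theta_I,z_I)$ is within $\epsilon$ of $G\otimes\mathcal N(0,\tau\,\mathrm{Id})$.*

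*Proof.* (a) Stop each martingale just before its predictable variance exceeds $C_0$, and let $F_i^I$ be the exponential at step $i$. By (5), $\max_i|\zeta_i^I|\prec r_j$. Apply (B) to the increments truncated at $r_j^{1/2}$ and recentred. It shows that all partial sums are at most $(\log n)^{2/3}$ in absolute value, w.o.p. Hence $\max_{i,I}|F_i^I|\prec1$.

With $\mathsf v_i=E_{i-1}\zeta_i^2$, Taylor's formula gives
$$F_i-F_{i-1}=F_{i-1}\big(u\zeta_i+\tfrac12u^2(\zeta_i^2-\mathsf v_i)+O(|\zeta_i|^3+\mathsf v_i^{3/2})\big).$$
For each $I$, the last two terms sum to $\prec r_j$, by (5) and (R).

It remains to sum $\Xi_i=\nu^{-1}\sum_Ic_IF_{i-1}^I\zeta_i^I$. Intervals farther than $n^{-1/2}\log^2n$ from $x_{i-1}$ contribute less than any power of $n$ to its conditional moments. The number of the other intervals is $\prec A:=1+2^j/\sqrt n$. Thus
$$\sum_iE_{i-1}|\Xi_i|^r\prec\nu^{1-r}A^{r-1}r_j^{r-2}\le(A/\nu)^{r/2},$$
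and (R) proves (a).

(b) Part (a) with $u=\pm1$ bounds the empirical exponential moments of the coordinates of $z_I$. Hence both laws lie in a fixed weakly compact set. On this set, sufficiently close agreement of the characteristic functions at finitely many points forces the distance to be at most $\epsilon$. For each such point $(y,y')$, apply (a) to $y'\cdot z_I$, with $u=\mathrm i$ and $c_I=e^{\mathrm iy\cdot\theta_I}$. ∎

**Lemma 5.** *Let $\ell\ge\ell_0$ and $2^j\le n/\log n$. Let $g$ be supported in an interval $I\subset D_\delta$ of length comparable to $2^{-j}$, with $|g|\le C2^{j/2}$. There is a martingale $z$, localized on $I$, with the following properties.*

(a) *Its predictable variance $V$ is at most $C$ w.o.p., and $\tilde P_a(|z|>C_A\sqrt{\log n})=O(n^{-A})$ for every $A$.*

(b) *On the event $\{\min_I\Lambda\ge\ell+1/(2\log n)\}$,*
$$\sqrt n\Big(\hat\mu_\ell(g)-\int g\mu\Big)-z\prec2^{-j/2}.$$

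(c) *If $2^j\ge n^{1/2+c}$, then $V=\ell^{-1}\int g^2\mu+o(1)$ w.o.p. on the same event.*

*Proof.* The indicator $\chi_i(x)=1\{\hat\Lambda_{i-1}(x)<\ell\}$ is predictable and nonincreasing in $i$. Put $\varsigma_i(x)=(1-E_{i-1})[U(x_i,x)-\lambda_i(x)]$ and
$$\zeta_i=\frac1{\ell\sqrt n}(1-E_{i-1})\big[(g\chi_i)(x_i)\big]+\frac{\sqrt n}\ell\int g\mu\chi_i\varsigma_i .$$
Then (1) and (4) give the exact identity
$$\hat\mu_\ell(g)=\frac z{\sqrt n}+\frac1\ell\int g\mu\sum_i\chi_i\big[\lambda_i+U(x_{i-1},\cdot)-U(x_i,\cdot)\big].$$
The terms in $U$ telescope to $O(n^{-1/2})$. Wherever $\hat\Lambda_n\ge\ell$, we have $0\le\sum_i\chi_i\lambda_i-\ell\le2\max_i|x_i-x_{i-1}|$. Lemma 3(b) now gives (b).

By (3),
$$|\varsigma_i(x)|\le Cn^{-1}e^{C|Z_i|}w_n(x_{i-1}-x),\qquad \int|\varsigma_i|\le C(1+Z_i^2)/n.$$
The first bound gives (5). In the $r$th moment of the integral term of $\zeta_i$, use the first bound for two factors and the second for the others. This gives the hypothesis of (B), with
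$$d=Cr_j,\qquad \mathsf v_i=C(n\ell^2)^{-1}\,w_n*(g^2\chi_i)(x_{i-1}).$$
Apply Lemma 3(b) at the last index for which $\chi_i(x)=1$. It gives $\sum_i\mathsf v_i\le C$ w.o.p., and (a) follows.

The same application of Lemma 3(b) gives
$$(n\ell^2)^{-1}\sum_iE_{i-1}(g^2\chi_i)(x_i)=\ell^{-1}\int g^2\mu+o(1).$$
The conditional second moments of the remaining terms of $\zeta_i$ sum to at most $Cn^{-1}\sum_i(w_n*|g|)^2(x_{i-1})\prec\sqrt n\,2^{-j}$. This proves (c). ∎

#### 2.1.2. Proof of Theorem 1

By the wavelet characterization of Besov spaces (Meyer, 1990), each $a\in\Sigma$ agrees on $D_\delta$ with a function in a fixed ball of $B^s_{pq}(\mathbb R)\cap L_\infty$. Composition with a smooth function vanishing at zero preserves bounded subsets of this space (Bahouri et al., 2011, Theorem 2.87). So the coefficients of $\mu$ that we use satisfy the same Besov bound as those of $a$, with another radius. We also use the standard inequality
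$$\Big\|n^{-1/2}\sum_ke_k\psi_{jk}\Big\|_\gamma\le Cr_j\Big(2^{-j}\sum_k|e_k|^\gamma\Big)^{1/\gamma}.\tag{6}$$

(a) *The noise.* Put $\vartheta_{jk}=\sqrt n\int\mu\psi_{jk}$ and $y_{jk}=\sqrt n\,\hat\mu_{\ell_0}(\psi_{jk})-\vartheta_{jk}$. By Lemmas 4(a) and 5, for $C_1$ large there is an event $\Omega_n$ with $P_a(\mathscr A\setminus\Omega_n)=o(n^{-\gamma})$ on which

- $|y_{jk}|\le n^{\eta/4}$ for $2^j<n^\eta$, and likewise for the scaling coefficients;
- $|y_{jk}|\le C_1\sqrt{\log n}$ for $n^\eta\le2^j\le n/\log n$;
- $2^{-j}\sum_ke^{|y_{jk}|}\le C$ for $n^\eta\le2^j\le n^{1-\eta}$.

Soft thresholding of $\vartheta+y$ at $t$ has error at most $\min(|\vartheta|,2t)+(|y|-t)_+$. Moreover, $(|y|-t)_+^\gamma\le Ce^{|y|-t}$. At the omitted levels, $|\vartheta_{jk}|\le C\sqrt{\log n}\le Ct_{j-J}$. Hence, on $\Omega_n$, level $j$ of $\bar\mu_J-\mu$ has norm at most
$$Cr_J2^{-|j-J|/4}+C\mathsf b_j,\qquad \mathsf b_j=r_j\Big(2^{-j}\sum_k\min(|\vartheta_{jk}|,t_{j-J})^\gamma\Big)^{1/\gamma}.\tag{7}$$

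(b) *The dense case.* Let $p'=\min(p,\gamma)$. Then $(2^{-j}\sum_k|\vartheta_{jk}|^{p'})^{1/p'}\le C2^{-(j-j^*)(s+1/2)}$. We have $\mathsf b_j=0$ for $j\le J$. For $j>J\ge j^*$,
$$\mathsf b_j\le C(j-J)^2\,r_{j^*}2^{-c(j-j^*)},\qquad c=\frac{p'(2s+1)-\gamma}{2\gamma}>0.\tag{8}$$

(c) *The other cases.* We argue as in Donoho et al. (1996). With $\lambda=\sqrt{\log n/n}$ and a sequence $(e_j)$ bounded in $\ell_q$,
$$\mathsf b_j\le C\min\Big(\lambda^{1-p/\gamma}e_j^{p/\gamma}2^{j(\gamma-p(2s+1))/(2\gamma)},\ 2^{-j(s-1/p+1/\gamma)}\Big).$$
If $\gamma>p(2s+1)$, split the sum at $2^{-j(s+1/2-1/p)}=\lambda$ to get $\sum_j\mathsf b_j\le Cv_n$.

If $\gamma=p(2s+1)$, then $\gamma>2$, so the $L_\gamma$ norm is at most a constant times the $\ell_2$ norm of the level norms. Only $O(\log n)$ levels matter, and Hölder's inequality gives $Cv_n$.

In all cases, on $\Omega_n$,
$$\|\bar a_J-a\|_\gamma\le\tfrac14C_2r_J+Cv_n\qquad(J\in\mathscr J,\ J\ge j^*).\tag{9}$$
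The loss is bounded off $\Omega_n$, so Theorem 1 follows. ∎

### 2.2. Proof of Theorem 2

#### 2.2.1. Preliminary lemmas

**Lemma 6.** *In the dense case, every profile satisfies*
$$\int_DB(\pi_x,t)\,dx\le C|\pi|^{\gamma(1-2\alpha)}t^{\alpha\gamma},$$
*with $C$ independent of the pattern. The function $\mathscr G$ is positive, finite and continuous, and $\mathscr G(2^{-(2s+1)}t)=2^{-s\gamma}\mathscr G(t)$.*

*Proof.* The risk $B(\pi,\tau)$ is nondecreasing in $\tau$, and it has two scaling properties.

- Multiplying $\theta$ by $u>0$ and $\tau$ by $u^2$ multiplies the cost by $u$ and $B$ by $u^\gamma$.
- Replacing $(j,k,K)$ by $(j+1,k,K/2)$ multiplies the cost by $2^{s+1/2}$ and $B$ by $2^{\gamma/2}$.

These give the functional equation, and they reduce the inequality to the case $|\pi|\le1$, $2^{-(2s+1)}\le t\le1$. In that case use soft thresholding at $(j_+)^2$. The calculation of (7) and (8), with averages taken also over $x$ and the randomness, bounds the norm of level $j$ by $C(1+j^2)2^{-c|j|}$. This is summable over $\mathbb Z$.

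Since $a^2/L\le C$ on $\mathscr A$, the function $\mathscr G$ is finite. A constant $a$ and a two-point prior show that it is positive. Continuity follows from $\mathscr G(t)\le\mathscr G(u^2t)\le u^\gamma\mathscr G(t)$ for $u\ge1$. ∎

Fix a pattern, take $J=j^*$, and suppose that $s\ne1/2$. For a block $I\subset D$, let $a_I$ and $L_I$ be the values of $a$ and $L$ at its centre. Set $z_I=\sum_i\zeta_i^I$, where
$$\zeta_i^I=\frac{1-E_{i-1}}{\sqrt n}\begin{cases}\Psi_I(x_{i-1})Z_i^2/(2a_I^2),&s>1/2,\\ -\Psi_I(x_i)/a_I,&s<1/2.\end{cases}$$

**Lemma 7.** *The martingale $z_I$ is localized on $I$. W.o.p., its predictable covariance is $\iota_I\mathrm{Id}+o(1)$, where $\iota_I=L_I/(\kappa_sa_I^2)$. In the model without drift, the log-likelihood ratio of the observations for $a'=a+n^{-1/2}u\cdot\Psi_I$ against $a$ is*
$$u\cdot z_I-\tfrac12\iota_I|u|^2+o_{\tilde P_a}(1),$$
*uniformly in $a\in\mathscr U$, in $I$, and in bounded $u$.*

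*Proof.* (a) *The covariance.* Localization follows from (3) and the sub-Gaussian bound. By Hölder continuity of $a$, the conditional mean and variance of $Z_i^2$ are $a(x_{i-1})+O(n^{-c})$ and $2a(x_{i-1})^2+O(n^{-c})$. For $s>1/2$, the covariance then follows from Lemma 3(c). For $s<1/2$ it follows from Lemma 3(b), since the centring contributes $\prec\sqrt n2^{-J}$.

(b) *Reduction to one transition.* Let $1+\varrho_i$ be the square root of the likelihood ratio of the $i$th transition. It suffices to show that
$$\sum_i\tilde E_a(2\varrho_i-u\cdot\zeta_i^I)^2\to0.\tag{10}$$
Indeed, (10), (5) and (R) show that $\max_i|\varrho_i|\to0$ in probability, and that $\sum\varrho_i^2$ and $\sum E_{i-1}\varrho_i^2$ both equal $\iota_I|u|^2/4+o_P(1)$. Since $2E_{i-1}\varrho_i=-E_{i-1}\varrho_i^2$, expanding $2\sum\log(1+\varrho_i)$ gives the claim.

Multiply space by $\sqrt n$ and time by $n$, keeping the same names. The sampling step is now $1$, and $|I|=K\sqrt n2^{-J}$. Put
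$$\phi=(1/a'-1/a)/r_J=-f_u^I/(aa'),\qquad \mu^t=\mu+tr_J\phi,\qquad 0\le t\le1.$$
Let $\mathsf p^t(x,y)=h^t(x,y)\mu^t(y)$ be the one-step density. A dot denotes differentiation with respect to the speed density in the direction $\phi$. Write $u\cdot\zeta_i^I=r_J\mathsf s(x_{i-1},x_i)$. We shall prove that, uniformly in $t$,
$$\iint\Big(\frac{\dot{\mathsf p}^t}{\sqrt{\mathsf p^t}}-\mathsf s\sqrt{\mathsf p^0}\Big)^2dy\,dx=o(|I|),\tag{11}$$
and that the inner integral is bounded. For $i\ge1$ the density of $x_i$ is at most $Ci^{-1/2}$. Integrating the derivative of $2\sqrt{\mathsf p^t}$ over $t$, we then bound the sum in (10) by $Cr_J^2(1+\sqrt n\,o(|I|))=o(1)$.

(c) *Domination.* The $k$th derivative of the resolvent $G_\omega$ of Appendix A.2 in the direction $\phi$ is $k!(-\omega)^k(G_\omega\phi)^kG_\omega$. By (15) and (16),
$$|\dot h|+|\ddot h|\le Ce^{-c|x-y|}\Theta(x),\qquad \Theta(x)=\int_Ie^{-c|x-z|}dz .$$
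This holds at $\mu^t+e\phi$ for all $|e|\le e_0$, where $e_0>0$ is fixed.

If $F\ge0$ and $|F''|\le M$ on $[-e_0,e_0]$, Taylor's formula gives $F'(0)^2\le2F(0)\max(M,|F'(0)|/e_0)$. This is a local form of the inequality of Glaeser (1963). Consequently,
$$(\dot h^t)^2/h^t\le Ce^{-c|x-y|}\Theta(x).\tag{12}$$
Since $\dot{\mathsf p}^t=h^t\phi(y)+\dot h^t\mu^t(y)$, the inner integral in (11) is bounded.

Next compare $\mu^t$ with the constant $\mu(x)$, whose resolvent we call $G^\circ_\omega$. We have
$$G_\omega-G_\omega^\circ=-\omega\,G_\omega(\mu^t-\mu(x))G_\omega^\circ .$$
The oscillation of $\mu^t$ on intervals of bounded length tends to zero uniformly. By (15), the difference of the two kernels therefore tends to zero at bounded distance from $x$. By (16), so does the difference between $h^t(x,y)$ and the corresponding Gaussian kernel. In particular, $h^t$ is bounded below when $|x-y|$ is bounded.

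(d) *The case $s>1/2$.* Here $|I|\to\infty$, and the oscillation of $\phi$ on intervals of bounded length also tends to zero. The same comparison, applied to $-\omega G_\omega\phi G_\omega$, gives
$$\dot{\mathsf p}^t/\mathsf p^t=\tfrac12\phi(x)\big(a(x)-(y-x)^2\big)+o(1)=\mathsf s(x,y)+o(1),$$
uniformly for bounded $|x-y|$. The integrand in (11) is dominated by $Ce^{-c|x-y|-c\operatorname{dist}(x,I)}$. This proves (11).

(e) *The case $s<1/2$.* Here $|I|\to0$ and $\Theta(x)\le C|I|e^{-c\operatorname{dist}(x,I)}$. The integral of $(\dot h^t)^2/h^t$ over the pairs $(x,y)$ within distance $M$ of $I$ is at most $C_M|I|^2$. By (12), the integral over the other pairs is at most $C|I|e^{-cM}$. The whole integral is thus $o(|I|)$.

The centring in $\mathsf s$ is $O(\Theta(x))$ and contributes $O(|I|^2)$. The remaining term is
$$\phi(y)\sqrt{h^t/\mu^t(y)}+a_I^{-1}f_u^I(y)\sqrt{h^0\mu(y)} .$$
It is dominated by $C1_I(y)e^{-c|x-y|}$ and tends to zero uniformly for bounded $|x-y|$. This proves (11). ∎

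#### 2.2.2. Proof of Theorem 2

(a) *The prior.* Let $J=j^*$, and pass to a subsequence along which $u_n=2^{J(2s+1)}/n$ converges to some $t>0$. By Lemma 6, it suffices to prove that
$$\liminf 2^{Js\gamma}\inf_{\tilde a}\mathscr R(\tilde a,\Sigma)\ge E_{a_0}\Big[\int_DB(\pi_x,\kappa_st\,a_0^2/L)\,dx\,\Big|\,\mathscr A\Big]\tag{13}$$
for every pair $(a_0,\pi)$ admissible in (2).

Let $\rho$ exceed the diameter of the finite set of the $f_\theta$ charged by $\pi$. Replacing the loss by $\mathscr L_\rho$ does not change $B$, because an action at distance more than $2\rho$ from one $f_\theta$ is dominated by any member of this set. In particular, $B(\pi_x,\cdot)$ is bounded and continuous on $(0,\infty)$.

Replace $a_0$ by $(1-\epsilon)a_0+\epsilon(m_1+m_2)/2$, and multiply $\theta$ by $1-\epsilon$. By Lemma 1, this changes the right side of (13) arbitrarily little. We may therefore assume that there is slack in the norm constraint and in all three constraints defining $\mathscr U$.

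For each level $j$ of the pattern, remove from $a_0$ its wavelet terms of level $J+j$ that meet $D_\delta$. Call the result $a_{0,n}$. For the blocks $I\subset D$, draw independent $\theta_I\sim\pi_x$, where $x$ is the centre of $I$, and put
$$a_\theta=a_{0,n}+2^{-Js}\sum_If^I_{\theta_I}.$$
The $\beta$-Hölder norm of $a_\theta-a_0$ is $O(2^{-J(s-1/p-\beta)})$. Hence $a_\theta\in\mathscr U$ for large $n$. By the law of large numbers, $a_\theta\in\Sigma$ with probability tending to one.

(b) *The drift and the conditioning.* Given an estimator $\tilde a$, define $g_I$ by $g_I^I=2^{Js}(\tilde a-a_{0,n})1_I$. Then
$$2^{Js\gamma}\|\tilde a-a_\theta\|_\gamma^\gamma\ge\mathscr L:=\sum_I|I|\,\mathscr L_\rho(\theta_I,g_I),$$
and $\mathscr L$ is bounded. Let $\tilde E$ denote expectation over the prior and the model without drift. By Lemma 1,
$$2^{Js\gamma}\mathscr R(\tilde a,\Sigma)\ge\tilde E[\mathscr D_{a_\theta}1_{\mathscr A}\mathscr L]/P_{a_0}(\mathscr A)-o(1).$$
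Approximate $\mathscr D_{a_0}1_{\mathscr A}$ within $\epsilon$ in $L_1(\tilde P_{a_0})$ by a bounded, continuous, nonnegative function of the path. Let $F_n$ be its value at the linear interpolation of the data. Lemma 1 gives $\tilde E|\mathscr D_{a_\theta}1_{\mathscr A}-F_n|\le\epsilon+o(1)$.

(c) *The posterior risks.* The variable $F_n$ is observable. Conditioning on the data and on the other blocks therefore gives
$$\tilde E[F_n\mathscr L]\ge\tilde E\Big[F_n\sum_I|I|\Upsilon_I\Big],\qquad \Upsilon_I=\inf_g\frac{\sum_\vartheta\pi_x(\vartheta)e^{y_\vartheta}\mathscr L_\rho(\vartheta,g)}{\sum_\vartheta\pi_x(\vartheta)e^{y_\vartheta}},$$
where $y_\vartheta$ is the log-likelihood ratio for replacing $\theta_I$ by $\vartheta$. This is a bounded Lipschitz function of $(y_\vartheta)$. Lemma 7 expands $y_\vartheta$, with $u=(\vartheta-\theta_I)/\sqrt{u_n}$.

Apply Lemma 4(b), conditionally on $\theta$, in each cell on which $\pi_x$ is constant. We may do so because $\sup L$ is bounded in probability. In such a cell, the empirical law of $(\theta_I,z_I)$ approaches $\pi_x\otimes\mathcal N(0,\iota\,\mathrm{Id})$, where $\iota=L(x)/(\kappa_sa_0(x)^2)$. Under this law, the expansions of Lemma 7 with $u_n$ replaced by $t$ are the log-likelihood ratios of a Gaussian observation with noise variance $t/\iota$. Hence
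$$\sum_I|I|\Upsilon_I=\int_DB(\pi_x,\kappa_st\,a_0^2/L)\,dx+o_P(1),$$
where $B(\pi,\infty)$ is the Bayes risk with no observation.

Replace $F_n$ by $\mathscr D_{a_\theta}1_{\mathscr A}$ again, apply Lemma 1, and let $\epsilon\to0$. This proves (13). ∎

### 2.3. Proof of Theorem 3

For (a), choose $J^\circ\ge j^*$ such that $r_{J^\circ}$ is of the order of $v_n$, and large enough that (9) is at most $C_2r_J/2$ for all $J\ge J^\circ$. For large $n$ we have $J^\circ\in\mathscr J$. On $\Omega_n$ it follows that $\bar J\le J^\circ$, so $\|\bar a_{\bar J}-a\|_\gamma\le2C_2r_{J^\circ}$. This proves (a).

For (b), we work in the dense case with $S$ fixed, $J\in\mathscr J_S$ and $J\ge j^*$. Put $\theta_I=\sqrt n\int a\Psi_I$, and let $G_Q$ be the empirical law of $(\theta_I)_{I\subset Q}$. This law is deterministic. The Besov bound gives $\sum_I|I||\theta_I|\le C_S$. Let $\kappa=2$ if $2^J<\sqrt n$, and $\kappa=1$ otherwise.

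**Lemma 8.** *Fix $C_0$. The following hold w.o.p. on $\mathscr A$, uniformly in $a\in\Sigma$ and $J$.*

(a) *On every cell, $\hat\tau_Q=\kappa a^2/L+o(1)$.*

(b) *Outside a fraction $C_S/C_0+o(1)$ of the cells, $\int|\theta|\,dG_Q\le C_0$ and the empirical law of $(\theta_I,Y_I-\theta_I)_{I\subset Q}$ is within $o(1)$ of $G_Q\otimes\mathcal N(0,\hat\tau_Q\mathrm{Id})$.*

*Proof.* By Lemma 3 and the Hölder bounds for $a$ and $\Lambda$, we have $\hat\Lambda_Q=\Lambda+O(n^{-c})$ and $\hat a_Q=a+O(n^{-c})$ on $Q$. This proves (a). It also shows that $\ell_0\le\ell_Q\le\min_Q\Lambda-1/(2\log n)$, and that every bin meeting $Q$ is visited at least $M_Q$ times.

W.o.p., $\ell_Q$ and $M_Q$ lie in deterministic sets of polynomial size. By a union bound we may treat them as fixed. We claim that $Y_I=\theta_I+z_I+e_I$, where $\sum_I|I||e_I|=o(1)$ and $z_I$ is a martingale localized on $I$ with predictable covariance $\hat\tau_Q\mathrm{Id}+o(1)$. Lemma 4(b) and Markov's inequality then give (b).

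To prove the claim, recall that for every $s'<\min(s,1)$ and small $y$,
$$\int_{D_{\delta/2}}|a(x+y)-a(x)|\,dx\le C|y|^{s'}.$$

Suppose first that $2^J<\sqrt n$. Since $J\ge j^*$ and $J\in\mathscr J_S$, we have $s>1/2$. Obtain $z_I$ from $Y_I$ by replacing $Z_i^2$ with $Z_i^2-E_{i-1}Z_i^2$. It is localized because $M_Q\ge c\sqrt n$. Its covariance is
$$\frac n{M_Q}\sum_{\text{bins }H}\Big(\int_H\Psi_I\Big)\Big(\int_H\Psi_I\Big)^{\!\top}(2\hat a_Q^2+o(1))=\hat\tau_Q\mathrm{Id}+o(1).$$
For $x$ in the bin of $x_{i-1}$, (3) gives
$$|E_{i-1}Z_i^2-a(x)|\le C\int w_n(y)|a(x+y)-a(x)|\,dy.$$
Hence $\sum_I|I||e_I|\le C_Sn^{-s'/2}/r_J$. This tends to zero for suitable $s'$, because $\min(s,1)/2>\alpha$.

Suppose now that $2^J>\sqrt n$. Let $c_I$ be the mean of $a$ on $I$, and let $z_I$ be $-c_I^2$ times the martingale of Lemma 5 for $g=\Psi_I$. Lemma 5(c) gives its covariance. We have $a+c_I^2\mu-2c_I=(a-c_I)^2/a$ and $\int\Psi_I=0$. Therefore
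$$\sum_I|I|\,\Big|\theta_I+c_I^2\sqrt n\int\mu\Psi_I\Big|\le C_S\,2^{-J(\beta+s')}/r_J .$$
This tends to zero for $s'$ close to $\min(s,1)$: use $J\ge j^*$ if $s\le1$, and $2^J>\sqrt n$ if $s>1$. The remainder in Lemma 5(b), and the replacement of $\hat a_Q$ by $c_I$, contribute $\prec n^{-c}$. ∎

Define the oracle error $O_J$ by
$$O_J^\gamma=r_J^\gamma\sum_Q\sum_{I\subset Q}|I|\,B(G_Q,\hat\tau_Q+1/S).$$

**Lemma 9.** *There are $c,C>0$, independent of $S$, with the following property. For large $n$, on $\mathscr A$ and outside an event of $P_a$-probability at most $n^{-\gamma}$,*
$$\|\hat a_J-a\|_\gamma\le O_J+C2^{-cT}r_J\qquad\text{for all }J\in\mathscr J_S,\ J\ge j^*.$$

*Proof.* (a) *The error of $\bar a_J$.* By (7) and (8), on $\Omega_n$ we have $\bar\mu_J-\mu=e+e'$ on $D$, where
$$e=n^{-1/2}\sum_{|j-J|\le T}\sum_ke_{jk}\psi_{jk},\qquad \Big(2^{-j}\sum_k|e_{jk}|^{2\gamma}\Big)^{1/(2\gamma)}\le CT^2,\qquad \|e'\|_\gamma\le C2^{-cT}r_J.$$
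Taylor's formula gives $|\bar a_J-a+a^2e|\le C(e^2+|e'|)$, and $\|e^2\|_\gamma=o(r_J)$. Freezing $a^2$ on the support of each wavelet changes $a^2e$ by $o(r_J)$ in norm. So $\bar a_J-a$ has a decomposition with the same bounds. From now on, $e+e'$ denotes this decomposition.

Let $\Pi$ be the orthogonal projection onto the span of all the $\Psi_I$. Its norm on $L_\gamma$ is at most $CT$, and
$$\hat a_J-a=(1-\Pi)(e+e')+r_J\sum_I(g_I-f_{\theta_I})^I .$$
At each level of $e$, the fraction of wavelets missed by $\Pi$ is at most $C2^T/K+o(1)$. By (6) and the Cauchy–Schwarz inequality, the first term has norm at most $C2^{-cT}r_J$.

(b) *Truncation of the loss.* Let $P_I=\|f_{\bar\theta_I}-f_{\theta_I}\|_K$, and let $A_I$ be the error of $\hat{\mathsf g}(Y_I+\xi/\sqrt S)$ in the same norm. By the triangle inequality, the error after the replacement in Step 2 is at most
$$(A_I\wedge2\rho)+2P_I1\{P_I>\rho/2\}.$$
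We have $P_I\le u_I+u_I'$, where $u_I$ and $u_I'$ are the contributions of $e$ and $e'$. They satisfy
$$\sum_I|I|u_I^{2\gamma}\le(C2^T)^{2\gamma},\qquad \sum_I|I|(u_I')^\gamma\le(CT2^{-cT})^\gamma .$$
Also $P_I1\{P_I>\rho/2\}\le2u_I'+8u_I^2/\rho$. Since $\rho=8^T$, these terms contribute at most $C2^{-cT}r_J$ to the norm. By the inequalities of Jensen and Minkowski, it remains to show that
$$\sum_I|I|\,E_\xi(A_I\wedge2\rho)^\gamma\le r_J^{-\gamma}O_J^\gamma+o(1).$$

(c) *The empirical Bayes step.* The summands are bounded, and $C_0$ in Lemma 8 is arbitrary. So we need only treat the cells retained in Lemma 8(b).

Consider any sequence of such cells and data. Pass to a subsequence along which $G_Q\to G$ and $\hat\tau_Q\to\tau$. The empirical law of $(\theta_I,Y_I)$ converges to the law $P_{G,\tau}$ of $(\theta,\theta+\sqrt\tau\xi)$, where $\theta\sim G$. Since $G_Q$ is a candidate in Step 2,
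$$\hat G*\mathcal N(0,\hat\tau_Q\mathrm{Id})\to G*\mathcal N(0,\tau\mathrm{Id}).$$
Dividing the characteristic functions gives $\hat G\to G$.

For any rule $\mathsf g$, the function $(\theta,y)\mapsto E_\xi\mathscr L_\rho(\theta,\mathsf g(y+\xi/\sqrt S))$ is bounded and Lipschitz, with constants independent of $\mathsf g$. Its integrals against the empirical law, against $P_{\hat G,\hat\tau_Q}$ and against $P_{G_Q,\hat\tau_Q}$ therefore agree up to $o(1)$, uniformly in $\mathsf g$. The rule $\hat{\mathsf g}$ minimizes the second integral within $1/n$. The infimum of the third is at most $B(G_Q,\hat\tau_Q+1/S)$. This gives the required bound. ∎

*Completion of the proof.* (a) *The oracle as a profile.* Shift the pattern by $J$ levels. Let $\pi^J$ be the profile that equals the empirical law of $(\theta_I/\sqrt n)_{I\subset Q}$ on the blocks of $Q$, and the point mass at zero elsewhere. By the scaling properties in Lemma 6,
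$$O_J^\gamma=\sum_Q\int_QB\big(\pi_x^J,(\hat\tau_Q+1/S)/n\big)\,dx .$$
The cost $|\pi^J|$ is at most the seminorm of $a$ restricted to the levels $j\ge J-T$. Lemmas 6 and 8(a) therefore give $O_J\le Cr_{j^*}$, with $C$ independent of $S$ and $J$.

(b) *Selection.* Take a large integer $j_1$, independent of $S$. For large $S$, and then large $n$, the set
$$\mathscr K=\{j^*+j_1+S,\dots,j^*+j_1+2S-1\}$$
lies in $\mathscr J_S$, and $\kappa=\kappa_s$ on it. It contains exactly one member $J$ of each residue class.

Every larger $J'$ in the class of $J$ satisfies $2^{-S}r_{J'}\ge2^{j_1/2}r_{j^*}$. By Lemma 9,
$$\|\hat a_J-\hat a_{J'}\|_\gamma\le Cr_{j^*}+C2^{-cS^2}r_{J'}\le2^{-S}r_{J'} .$$
Hence the selected level is at most $J$, and the error of the selected estimator is at most $O_J+2^{1-S}r_J$. Since $\sum_{J\in\mathscr K}2^{-S}r_J\le Cr_{j^*}$, averaging gives
$$\|\hat a^{(S)}-a\|_\gamma\le\frac1S\sum_{J\in\mathscr K}O_J+\frac CS\,r_{j^*}.\tag{14}$$

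The estimates leading to (14) use only the Besov bound with $q=\infty$. They are uniform over the drifts in Assumption A, and over compact sets of admissible $(s,1/p,R)$ with $\gamma<p(2s+1)$ and $s\ne1/2$. Countably many compact sets exhaust these parameters. So there is one sequence $S_n\to\infty$, with $S_n\le\log\log n$ eventually, such that (14) and the bound $\hat\tau_Q\le\kappa a^2/L+1/S_n$ hold with $S=S_n$ for every ball and all large $n$. They hold on $\mathscr A$, outside an event of probability $O(n^{-\gamma})$.

(c) *The constant.* By Minkowski's inequality, it remains to show that
$$E_{a_n}[O_{J_n}^\gamma\,|\,\mathscr A]\le(1+o(1))\,\mathscr G(\kappa_s/n)$$
for arbitrary $a_n\in\Sigma$ and $J_n\in\mathscr K$, with the exceptional event removed.

Let $\pi^n$ be the corresponding profiles. Pass to a subsequence along which $a_n\to a$ locally uniformly and $|\pi^n|\to\varpi$. Since $J_n-S_n^2\to\infty$, Fatou's lemma gives $\|(|a|,\varpi)\|_{\ell_q}\le R$. If $\varpi=0$, the expectation is $o(n^{-\alpha\gamma})$ by Lemma 6.

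Otherwise fix $u>1$. Under the coupling of Lemma 1, the noise level $\hat\tau_Q+1/S_n$ is at most $u^2$ times the limiting level $\kappa_sa^2/L$ throughout $D$, except on an event whose conditional probability tends to zero. Lemma 6 bounds the integrals by $Cn^{-\alpha\gamma}$ on $\mathscr A$. Hence
$$E_{a_n}[O_{J_n}^\gamma\,|\,\mathscr A]\le E_a\Big[\int_DB\Big(\pi_x^n,\frac{u^2\kappa_sa^2}{nL}\Big)dx\,\Big|\,\mathscr A\Big]+o(n^{-\alpha\gamma}).$$
Divide $\theta$ by $u$. For large $n$, the resulting profile is admissible with $a$ in (2). So the right side is at most $u^\gamma\mathscr G(\kappa_s/n)+o(n^{-\alpha\gamma})$. Letting $u\downarrow1$ and using Theorem 2 completes the proof. ∎

## Appendix

### A.1. Proof of Lemma 1

By Gronwall's lemma, $\sup_{t\le1}|X_t|$ is uniformly sub-Gaussian under $P_a$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\tilde E_a\mathscr D_a^u\le\Big(E_a\exp\Big(C(u-1)\int_0^1b^2(t,X_t)\,dt\Big)\Big)^{1/2},$$
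which is bounded for $u$ close to $1$.

Let $\mathsf B$ be a Brownian motion started at $x_0$, with local time $\Lambda^{\mathsf B}$. Put $A_r=\int_0^r\mu(\mathsf B_y)\,dy$. Under $\tilde P_a$ we may take $X=\mathsf B\circ A^{-1}$. With $\tau=A^{-1}(1)\le m_2$, we have $L=\mu\Lambda^{\mathsf B}_\tau$. The density $\mathscr D_a$ is the stochastic exponential of $\int b(A_r,\mathsf B_r)\mu(\mathsf B_r)\,d\mathsf B_r$ at time $\tau$.

These formulas give the convergence of $X$ and $L$, and the convergence in probability of $\mathscr D_{a_n}$. Since $\mathscr U$ is compact for locally uniform convergence, it remains to prove that, for each $a$,
$$\tilde P_a(\mathscr A)>0,\qquad \tilde P_a(\min_{D_\delta}L=v)=0 .$$

Run the process for all time, and put $L_t=\mu\Lambda_t$. Let $\tau(y,r)$ be the first time at which $\Lambda_t(y)$ exceeds $r$. By the Ray–Knight theorems (Revuz and Yor, 1999, Chapter XI), on each side of $y$ the function $\Lambda_{\tau(y,r)}$ is a squared Bessel process started at $r$. The two sides are independent. The dimension is $2$ between $y$ and $x_0$, and $0$ elsewhere. As long as the process is positive, the law of its square root is locally equivalent to that of a Brownian motion that has not hit zero.

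Choose a positive continuous $f$ on a compact interval containing $x_0$ and $D_\delta$, with $f>v$ on $D_\delta$ and $\int f<1$. Let $r=a(x_0)f(x_0)$. With positive probability, $L_{\tau(x_0,r)}$ is close to $f$ on this interval and has a small integral outside it. Then $\tau(x_0,r)<1$, and $\mathscr A$ occurs.

Now let $\mathscr N=\{t:\min_{D_\delta}L_t=v\}$. Over a compact interval of positive times, the minimum of a Brownian motion minus a continuous function has no atoms, because it contains an independent Gaussian summand. Apply this to $\sqrt{\Lambda_{\tau(y,r)}}-\sqrt{va}$ on countably many intervals that avoid $y$. It shows that $\tau(y,r)\notin\mathscr N$ almost surely whenever $r\ne va(y)$. By the occupation formula,
$$|\mathscr N|=\iint1\{\tau(y,r)\in\mathscr N\}\,\mu(y)\,dy\,dr=0\quad\text{a.s.}$$

To pass to the fixed time $1$, take rationals $y'>y>\max D_\delta$. Cut out of the path the passage from its first visit to $y'$ to its next visit to $y$. The duration $H$ of this passage has a density (Itô and McKean, 1965, Section 4.11), and it is independent of the remaining path. Let $\mathscr N'$ be the null set corresponding to $\mathscr N$ for that path. Then $\tilde P_a(1-H\in\mathscr N')=0$.

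If $1\in\mathscr N$, the path has spent time above $\max D_\delta$, so almost surely one of these passages ends before time $1$. For that passage, $1-H\in\mathscr N'$. There are countably many pairs $(y,y')$, so $\tilde P_a(1\in\mathscr N)=0$. ∎

### A.2. The resolvent and the proof of Lemma 2

Let $\mu$ be continuous, with values in a fixed compact subset of $(0,\infty)$. The generator $\mathcal H=(2\mu)^{-1}\partial^2$ is self-adjoint and nonpositive on $L_2(\mu\,dx)$. Its heat kernel $h_t$ is positive and continuous (Itô and McKean, 1965, Section 4.11).

Let $\mathscr C=\{1+re^{\pm3\pi\mathrm i/4}:r\ge0\}$. For $\omega\in\mathscr C$, let $G_\omega$ be the kernel of $(\omega\mu-\frac12\partial^2)^{-1}$. We claim that
$$|G_\omega(x,y)|\le C|\omega|^{-1/2}e^{-c|x-y|}.\tag{15}$$

We use the exponential weights of Combes and Thomas (1973). Put $\mathcal E(g)=\|g'\|_2^2+|\omega|\|g\|_2^2$, with norms over $\mathbb R$. After multiplication by $e^{-\mathrm i\arg\omega/2}$, the form $\frac12\|g'\|_2^2+\omega\int\mu|g|^2$ has real part at least $c\,\mathcal E(g)$. So $G=G_\omega(\cdot,y)$ exists in $H^1$, by the Lax–Milgram theorem.

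Test its equation against $e^{2\vartheta}G$, where $\vartheta=c'\min(|\cdot-y|,M)$, and put $g=e^\vartheta G$. The terms involving $\vartheta'$ are at most $Cc'\mathcal E(g)$. For small $c'$ we obtain $\mathcal E(g)\le C|g(y)|$. Since $\|g\|_\infty^2\le|\omega|^{-1/2}\mathcal E(g)$, letting $M\to\infty$ gives (15).

Let $F$ be holomorphic on $\mathscr C$ and in the region to its left, with $F(\omega)=O(1/|\omega|)$ at infinity there. By Cauchy's formula and (15), the operator $F(\mathcal H)$ has, with respect to $\mu\,dx$, the continuous kernel
$$\frac1{2\pi\mathrm i}\int_{\mathscr C}F(\omega)G_\omega(x,y)\,d\omega=O(e^{-c|x-y|}).\tag{16}$$
This applies to
$$F_1=e^\omega,\qquad F_2=\frac{e^\omega-1}\omega,\qquad F_3=\frac{e^\omega}{1-e^\omega}+\frac1\omega .$$
Indeed, the singularities at $0$ are removable, and the other poles of $F_3$ lie to the right of $\mathscr C$.

The first two kernels are $h_1$ and $\int_0^1h_t\,dt$. Call the third $U$. We have $F_1=F_2+(1-e^\omega)F_3$, and Tanaka's formula gives
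$$E_{i-1}\lambda_i(x)=\int_0^{1/n}h_t(x_{i-1},x)\,dt.$$
This proves (3) and (4) for $n=1$. The constants depend only on the upper and lower bounds for $\mu$. Brownian scaling therefore gives (3) and (4) for every $n$, as well as $h_t\le Ct^{-1/2}$. ∎
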